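\documentclass[runningheads,a4paper]{llncs}

\usepackage{amsmath,amssymb}

\newcommand{\msf}{\mathsf}
\newcommand{\mc}{\mathcal}
\newcommand{\Imp}{\Rightarrow}
\newcommand{\EL}{\msf{EL}}
\newcommand{\PAL}{\msf{PAL}}
\newcommand{\HE}{H_\msf{EL}}
\newcommand{\HP}{H_\msf{PAL}}
\newcommand{\GE}{G^+_\msf{EL}}
\newcommand{\GP}{G^+_\msf{PAL}}
\newcommand{\LK}{\msf{LK}}
\newcommand{\NP}{\msf{NP}}
\newcommand{\coNP}{\msf{coNP}}
\newcommand{\Ppoly}{\msf{P/poly}}
\newcommand{\up}{{\uparrow}}

\newtheorem{thm}{Theorem}
\newtheorem{defn}[thm]{Definition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{exam}[thm]{Example}

\begin{document}
\mainmatter

\title{Proof Size in Epistemic Logic With and Without Public Announcements}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Proof Size With and Without Public Announcements}
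\institute{}
\maketitle

\begin{abstract}
We ask whether public announcements shorten proofs of announcement-free theorems of $\msf{S5}$, in Hilbert systems and in labelled sequent calculi with cut. With at least two agents, they reduce proof size superpolynomially unless classical Frege systems are polynomially bounded and $\NP\subseteq\Ppoly$. In particular, they do so if $\NP\neq\coNP$. With one agent, they do so unless Frege systems have feasible interpolation. With two agents and proofs of bounded Boolean depth, the speed-up is exponential and unconditional. We also prove that public announcement logic is exponentially more succinct than epistemic logic on single-agent $\msf{S5}$ models.
\end{abstract}

\section{Introduction}

Public announcement logic ($\PAL$), due to Plaza \cite{Plaza}, describes how knowledge changes when a truth is told to everyone. Its reduction axioms rewrite every formula into one of epistemic logic ($\EL$), that is, multi-agent $\msf{S5}$. Lutz \cite{Lutz} showed that on arbitrary Kripke models the removal of announcements can force an exponential growth of formulas. French et al.\ \cite{French} proved the same for $\msf{S5}$ models with at least four agents.

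Wu, van Ditmarsch and Chen \cite{WDC} turned the reduction axioms into rules of a labelled sequent calculus. They remark that succinctness brings no gain in derivation height, since their translation into $\EL$ sends each derivation to one that is no higher. Likewise, announcements save at most a constant factor in the number of lines of a Hilbert-style proof, because every reduction axiom translates into a formula $\psi\leftrightarrow\psi$.

Neither measure takes the length of formulas into account. Moreover, when cut or modus ponens is available, a proof may use announcements although its conclusion has none. This suggests a question: \emph{can a theorem of $\EL$ be proved with far fewer symbols by a detour through $\PAL$?} Succinctness does not settle this, as the theorem is now the same on both sides.

In this paper we prove the following. Items 1--4 hold both for Hilbert systems and for the calculi of \cite{WDC} with cut and the other structural rules.
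\begin{enumerate}
\item With at least two agents, announcements give a superpolynomial speed-up unless classical Frege systems are polynomially bounded and $\NP\subseteq\Ppoly$ (Theorem \ref{thm:main}). Thus $\NP\ne\coNP$ suffices, and so does $\NP\not\subseteq\Ppoly$.
\item With one agent, they give a superpolynomial speed-up unless Frege systems have feasible interpolation (Theorem \ref{thm:main}). Thus it suffices that Blum integers cannot be factored by polynomial-size circuits.
\item With two agents and a constant bound on the Boolean depth between modal operators, the speed-up is exponential without any hypothesis (Theorem \ref{thm:depth}).
\item A superpolynomial speed-up for unrestricted proofs implies that Frege systems are not polynomially bounded or that $\msf{PSPACE}$ lacks polynomial-size formulas (Theorem \ref{thm:converse}). This is why items 1 and 2 are conditional.
\item $\PAL$ is exponentially more succinct than $\EL$ already on $\msf{S5}$ models with one agent, given unboundedly many variables (Theorem \ref{thm:succ}).
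\end{enumerate}
Under the hypotheses of items 1 and 2, the proofs also separate Frege from extended Frege systems for $\msf{S5}$ (Corollary \ref{cor:ef}).

The speed-ups come from one contrast. A nest of $n$ announcements can select one valuation out of $2^n$, and the selection may change exponentially often as states are deleted one by one. An announcement-free formula can react to such deletions only quadratically often. We use the latter fact to extract classical proofs from epistemic ones.

Section 2 fixes the proof systems. Section 3 constructs short proofs with announcements. Section 4 analyses formulas and derivations without them. Section 5 derives the speed-up theorems, and Section 6 compares them with earlier work.

\section{Preliminaries}

\subsection{Hilbert systems for $\EL$ and $\PAL$}

Fix a finite nonempty set $\msf{Ag}$ of agents. The language $\mc{L}_\PAL$ is given by
\[
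\varphi::=p\mid\neg\varphi\mid\varphi\land\varphi\mid\varphi\to\varphi\mid K_a\varphi\mid[\varphi]\varphi ,
\]
and $\mc{L}_\EL$ is its announcement-free part. We use $\lor$ and $\leftrightarrow$ as abbreviations, and put $\hat K_a\varphi=\neg K_a\neg\varphi$ and $\langle\varphi\rangle\psi=\neg[\varphi]\neg\psi$. A formula is \emph{Boolean} if it has no knowledge or announcement operators.

A \emph{model} $\mc{M}=(W,\{\sim_a\}_{a\in\msf{Ag}},V)$ carries an equivalence relation for each agent. The formula $K_a\varphi$ holds at $w$ if $\varphi$ holds throughout the $a$-class of $w$. The formula $[\varphi]\psi$ holds at $w$ if $\varphi$ fails there, or if $\psi$ holds there once the states falsifying $\varphi$ are removed.

The system $\HE$ has a finite complete set of Boolean axiom schemes,\footnote{In \cite{WDC} every tautology is an axiom. As usual in proof complexity, we take finitely many schemes, so that proofs can be checked in polynomial time.} modus ponens, the rule (GK) that infers $K_a\varphi$ from $\varphi$, and the schemes
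\[
\begin{array}{llll}
\text{(K)}& K_a(\varphi\to\psi)\to(K_a\varphi\to K_a\psi)\qquad & \text{(T)}& K_a\varphi\to\varphi\\
\text{(4)}& K_a\varphi\to K_aK_a\varphi & \text{(5)}& \neg K_a\varphi\to K_a\neg K_a\varphi .
\end{array}
\]
The system $\HP$ has these schemes and rules over $\mc{L}_\PAL$, together with
\[
\begin{array}{llll}
\text{(R1)}&[\varphi]p\leftrightarrow(\varphi\to p)&
\text{(R4)}&[\varphi](\psi\to\chi)\leftrightarrow([\varphi]\psi\to[\varphi]\chi)\\
\text{(R2)}&[\varphi]\neg\psi\leftrightarrow(\varphi\to\neg[\varphi]\psi)&
\text{(R5)}&[\varphi]K_a\psi\leftrightarrow(\varphi\to K_a[\varphi]\psi)\\
\text{(R3)}&[\varphi](\psi\land\chi)\leftrightarrow([\varphi]\psi\land[\varphi]\chi)\quad&
\text{(R6)}&[\varphi][\psi]\chi\leftrightarrow[\varphi\land[\varphi]\psi]\chi .
\end{array}
\]
Proofs are sequences of formulas. The \emph{size} of a formula or proof is its number of symbols.

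If $\rho$ is a Boolean combination of formulas beginning with $K_a$, then induction on $\rho$ gives polynomial-size proofs of $\rho\to K_a\rho$ and $\neg\rho\to K_a\neg\rho$. For such $\rho$ we may therefore use, at polynomial cost, the rule
\begin{equation}\label{eq:rule}
\text{from }\rho\to\psi\text{ infer }\rho\to K_a\psi .
\end{equation}

The \emph{depth} of a Boolean formula is its nesting depth, where an iterated conjunction counts as one connective. The \emph{skeleton} of a formula results from replacing its maximal subformulas of the forms $K_a\psi$ and $[\chi]\psi$ by variables. The \emph{Boolean depth} of a proof is the greatest depth of the skeleton of any subformula occurring in it. Bounding it does not restrict the nesting of modal operators.

\subsection{Labelled sequent calculi with cut}

A sequent $\Gamma\Imp\Delta$ consists of two finite multisets of labelled formulas $x:\varphi$ and relational atoms $x\sim_ay$. The calculus $\GE$ is the calculus $G_\EL$ of \cite{WDC} with its admissible identity and structural rules taken as primitive. Its initial sequents are $\sigma,\Gamma\Imp\Delta,\sigma$, for any labelled formula or atom $\sigma$. It has weakening, contraction, and the usual context-sharing rules for $\neg,\land,\to$, each acting at one label. Its other rules are
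\begin{gather*}
(K_a{\Imp})\ \frac{y:\varphi,\,x:K_a\varphi,\,x\sim_ay,\,\Gamma\Imp\Delta}{x:K_a\varphi,\,x\sim_ay,\,\Gamma\Imp\Delta}
\qquad
({\Imp}K_a)\ \frac{x\sim_ay,\,\Gamma\Imp\Delta,\,y:\varphi}{\Gamma\Imp\Delta,\,x:K_a\varphi}
\\
(\mathit{Ref})\ \frac{x\sim_ax,\,\Gamma\Imp\Delta}{\Gamma\Imp\Delta}
\qquad
(\mathit{Trans})\ \frac{x\sim_az,\,x\sim_ay,\,y\sim_az,\,\Gamma\Imp\Delta}{x\sim_ay,\,y\sim_az,\,\Gamma\Imp\Delta}
\\
(\mathit{Sym})\ \frac{y\sim_ax,\,x\sim_ay,\,\Gamma\Imp\Delta}{x\sim_ay,\,\Gamma\Imp\Delta}
\qquad
(\mathit{Cut})\ \frac{\Gamma\Imp\Delta,\,x:\varphi\quad x:\varphi,\,\Gamma'\Imp\Delta'}{\Gamma,\Gamma'\Imp\Delta,\Delta'}
\end{gather*}
where the label $y$ of $({\Imp}K_a)$ must be absent from the conclusion.

The calculus $\GP$ works over $\mc{L}_\PAL$ and adds the reduction rules of \cite{WDC}. For (R1)--(R5), these are the two rules for the main connective of the right-hand side of the axiom, with the left-hand side as principal formula. The two rules for (R6) replace its right-hand side by its left-hand side.

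Derivations are sequences of sequents. A derivation is a \emph{tree} if no sequent is used twice as a premise. A derivation \emph{of $\varphi$} is one of $\Imp x:\varphi$. Size and Boolean depth are defined as for Hilbert systems.

\begin{lem}\label{lem:sim}
An $\HE$-proof ($\HP$-proof) can be converted in polynomial time into a tree derivation of the same formula in $\GE$ ($\GP$), without increase of Boolean depth.
\end{lem}

\begin{proof}
Let the proof be $\theta_1,\dots,\theta_m$. Let $E$ be the string of all operators $K_a$ in a fixed order, and put $\theta_i^*=E^{m-i}\theta_i$. For each $i$ we derive
\[
x:\theta_1^*,\dots,x:\theta_{i-1}^*\Imp x:\theta_i^*
\]
root-first. Remove the prefix $E^{m-i}$ on the right by $({\Imp}K_a)$, and remove one more operator if $\theta_i$ came by (GK). This creates a chain of atoms from $x$ to some label $y$. For $j<i$, the agents of this chain form a subsequence of those of $E^{m-j}$. Hence $(K_a{\Imp})$, with $(\mathit{Ref})$ for the skipped operators, puts $y:\theta_j$ into the antecedent. What remains is an axiom, an instance of modus ponens or an initial sequent. Each needs a bounded number of inferences, all on subformulas of the $\theta_j$ with $j\le i$. Finally, cut out $\theta^*_{m-1},\dots,\theta^*_1$ in this order, contracting after each cut. \qed
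\end{proof}

We may thus prove upper bounds for Hilbert systems and lower bounds for labelled derivations that need not be trees.

\subsection{Classical proof systems}

A \emph{Frege proof} uses only Boolean formulas, the Boolean schemes and modus ponens. Let $\LK$ be the label-free Boolean part of $\GE$, with constants $\top,\bot$, further initial sequents $\bot,\Gamma\Imp\Delta$ and $\Gamma\Imp\Delta,\top$, and weakening by any number of formulas (possibly none) in one step. A derivation \emph{from} a set $T$ may also use the sequents $\Imp\beta$ with $\beta\in T$.

Frege and $\LK$ simulate each other in polynomial time. Frege is \emph{polynomially bounded} if every tautology has a proof of size polynomial in its own size, and this implies $\NP=\coNP$ \cite{CR}.

Let $\bar g,\bar p,\bar r$ be disjoint lists of variables. Frege has \emph{feasible interpolation} if every proof of size $s$ of a formula $A(\bar g,\bar p)\lor B(\bar g,\bar r)$ admits a circuit of size $s^{O(1)}$ which, given truth values $\bar e$ for $\bar g$, names a tautology among $A(\bar e,\bar p)$ and $B(\bar e,\bar r)$.

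\begin{thm}[\cite{BPR}]\label{thm:bpr}
If Frege has feasible interpolation, then Blum integers can be factored by polynomial-size circuits.
\end{thm}

Let $\mathit{PHP}_m$ be the usual constant-depth tautology, of size polynomial in $m$, saying that $m+1$ pigeons do not fit into $m$ holes.

\begin{thm}[\cite{KPW,PBI}]\label{thm:php}
For every $k$ there is $\varepsilon>0$ such that, for large $m$, every $\LK$-derivation of $\mathit{PHP}_m$ with formulas of depth at most $k$ has size at least $2^{m^\varepsilon}$.
\end{thm}

\section{Short proofs with announcements}

In this section $\vdash\varphi$ means that an $\HP$-proof of $\varphi$ can be written in time polynomial in the size of the given data. Each argument has polynomially many steps on formulas of polynomial size. Earlier lines are reused, so the costs of the steps add up. Equivalents are never replaced inside an announcement formula.

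For $\alpha\in\mc{L}_\EL$ and $U\in\mc{L}_\PAL$, the \emph{relativization} $\alpha^U$ fixes variables, commutes with the Boolean connectives, and satisfies $(K_a\alpha)^U=K_a(U\to\alpha^U)$.

\begin{lem}\label{lem:rel}
$\vdash\langle U\rangle\alpha\leftrightarrow(U\land\alpha^U)$.
\end{lem}

\begin{proof}
We prove $[U]\beta\leftrightarrow(U\to\beta^U)$ for each subformula $\beta$ of $\neg\alpha$ in turn. Each case follows from the earlier ones and one of (R1)--(R5) by Boolean reasoning, together with (GK) and (K) in the case of (R5). For $\beta=\neg\alpha$, negate both sides. \qed
\end{proof}

The left-hand side contains $U$ once, while the right-hand side contains it many times. So the construction can be iterated without exponential growth.\footnote{Nesting in the announced formula is also the source of succinctness in \cite{Lutz}.}

\subsection{One agent}

Write $K$ for $K_a$, and $K\bar g$ for the list of the formulas $Kg_i$. For Boolean formulas $A(\bar g,\bar p)$ and $B(\bar g,\bar r)$, put
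\[
\Psi_{A,B}=KA(K\bar g,\bar p)\lor KB(K\bar g,\bar r).
\]

\begin{prop}\label{prop:one}
From a Frege proof of $A\lor B$ one can compute an $\HP$-proof of $\Psi_{A,B}$ in polynomial time.
\end{prop}

\begin{proof}
Let $\bar p=p_1,\dots,p_n$, $A'=A(K\bar g,\bar p)$, $B'=B(K\bar g,\bar r)$ and $U_0=\neg A'\land\neg KB'$. For $1\le j\le n$ put
\begin{equation}\label{eq:select}
U_j=\langle U_{j-1}\rangle(\neg p_j\to K\neg p_j),\qquad \gamma_j=\neg K(U_{j-1}\to\neg p_j).
\end{equation}
Lemma \ref{lem:rel} gives
\begin{equation}\label{eq:one}
\vdash U_j\leftrightarrow(U_{j-1}\land(\gamma_j\to p_j)).
\end{equation}
By (T), $\vdash U_{j-1}\land p_j\to\gamma_j$. Hence $\vdash U_n\to(p_j\leftrightarrow\gamma_j)$ for all $j$, and so $\vdash U_n\to\neg A(K\bar g,\bar\gamma)$. Substitution in the Frege proof yields $\vdash\neg A(K\bar g,\bar\gamma)\to B'$. By rule \eqref{eq:rule} we may replace $B'$ here by $KB'$. Since $\vdash U_n\to\neg KB'$, we obtain $\vdash\neg U_n$.

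Suppose $\neg U_j$ has been proved. Then \eqref{eq:one} gives $U_{j-1}\to\neg p_j$, and (GK) gives $\neg\gamma_j$. By \eqref{eq:one} again we get $\neg U_{j-1}$. After $n$ such steps we have $\neg U_0$, that is, $\neg KB'\to A'$. Rule \eqref{eq:rule} finishes the proof. \qed
\end{proof}

\subsection{Two agents}

A second agent lets us describe a binary tree whose leaves carry all valuations.\footnote{Formulas forcing such trees go back to Ladner \cite{Ladner}.} We can then do without the Frege proof.

\begin{defn}\label{def:phi}
Let $\tau$ be a Boolean formula whose variables are $p_1,\dots,p_n$, and let $q,\ell_1,\dots,\ell_n$ be new variables. Fix agents $a\ne b$, and let $a_i$ be $a$ for odd $i$ and $b$ for even $i$. Put
\[
\lambda_i=\ell_i\land\neg q,\qquad\Box_i\varphi=K_{a_i}(\lambda_i\to\varphi),\qquad\Diamond_i\varphi=\neg\Box_i\neg\varphi .
\]
Write $\Box_{i,j}$ for $\Box_i\cdots\Box_j$, which is empty if $i>j$, and $\Box$ for $\Box_{1,n}$. Define
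\begin{align*}
\mathit{Br}_i&=\Diamond_i\Box_{i+1,n}\,p_i\land\Diamond_i\Box_{i+1,n}\neg p_i,\\
\Theta_\tau&=\Box\tau\land\textstyle\bigwedge_{i=1}^n\Box_{1,i-1}\mathit{Br}_i,\\
\Phi_\tau&=q\to(\Theta_\tau\to\tau).
\end{align*}
\end{defn}

The formula $\Phi_\tau$ says that if every valuation occurs at a leaf and $\tau$ holds at all leaves, then $\tau$ holds at the root. It is valid whether or not $\tau$ is a tautology.

\begin{thm}\label{thm:upper}
For every Boolean $\tau$, an $\HP$-proof of $\Phi_\tau$ can be computed in time polynomial in the size of $\tau$. Its Boolean depth exceeds the depth of $\tau$ by at most a constant.
\end{thm}

\begin{proof}
We would like to follow the branch that matches the valuation of the root. However, a leaf may lie below many roots. We first discard counterexamples until the remaining ones can be read off from their leaves.

\smallskip\noindent\emph{Step 1: looking upwards.} Put $\up_1\theta=\hat K_{a_1}\theta$ and $\up_{i+1}\theta=\hat K_{a_{i+1}}(\lambda_i\land\up_i\theta)$, and write $\up$ for $\up_n$. The $\msf{S5}$ theorem $\chi\to K_{a_i}\hat K_{a_i}\chi$ gives $\vdash\theta\to\Box_1\up_1\theta$ and $\vdash\lambda_i\land\up_i\theta\to\Box_{i+1}\up_{i+1}\theta$. Hence $\vdash\theta\to\Box_{1,i}\up_i\theta$ by induction on $i$. In particular,
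\begin{equation}\label{eq:adj}
\vdash\theta\to\Box\up\theta .
\end{equation}

\noindent\emph{Step 2: the announcements.} Let $U_0=q\to(\Theta_\tau\land\neg\tau)$, and for $1\le j\le n$ let
\[
\alpha_j=(q\land\neg p_j)\to\Box\neg\up(q\land p_j),\qquad U_j=\langle U_{j-1}\rangle\alpha_j .
\]
Put $C_j=q\land U_j$ and $\gamma_j=\up(C_{j-1}\land p_j)$. All these formulas have polynomial size. We show by induction that $\vdash\neg q\to U_j$ and, for $j\ge1$,
\begin{equation}\label{eq:U}
\vdash U_j\leftrightarrow\bigl(U_{j-1}\land((q\land\neg p_j)\to\Box\neg\gamma_j)\bigr).
\end{equation}
The case $j=0$ is trivial. For $j\ge1$, Lemma \ref{lem:rel} makes $U_j$ equivalent to $U_{j-1}\land\alpha_j^{U_{j-1}}$. Every knowledge operator of $\alpha_j$ except the innermost is applied to a formula $\lambda_i\to\beta$ or $\neg(\lambda_i\land\beta)$. By the induction hypothesis $\vdash\lambda_i\to U_{j-1}$, so the relativization of these operators can be dropped. The innermost part $\hat K_{a_1}(q\land p_j)$ relativizes to an equivalent of $\hat K_{a_1}(C_{j-1}\land p_j)$. This proves \eqref{eq:U}, and $\vdash\neg q\to U_j$ follows. Consequently,
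\begin{equation}\label{eq:C}
\vdash C_j\leftrightarrow\bigl(C_{j-1}\land(\neg p_j\to\Box\neg\gamma_j)\bigr).
\end{equation}

\noindent\emph{Step 3: refuting $C_n$.} By \eqref{eq:adj} and \eqref{eq:C},
\begin{equation}\label{eq:copy}
\vdash C_n\land p_j\to\Box\gamma_j\qquad\text{and}\qquad\vdash C_n\land\neg p_j\to\Box\neg\gamma_j .
\end{equation}
Induction on the subformulas $\beta$ of $\tau$ extends this to $\vdash C_n\land\beta(\bar p)\to\Box\beta(\bar\gamma)$ and $\vdash C_n\land\neg\beta(\bar p)\to\Box\neg\beta(\bar\gamma)$. As $\vdash C_n\to\Theta_\tau\land\neg\tau$, we get
\begin{equation}\label{eq:clash}
\vdash C_n\to\Box(\tau(\bar p)\land\neg\tau(\bar\gamma)).
\end{equation}
Let $\delta_i=\Box_{i,n}\gamma_i\lor\Box_{i,n}\neg\gamma_i$ and $\eta_i=\Box_{i+1,n}\bigwedge_{j\le i}(p_j\leftrightarrow\gamma_j)$. The empty conjunction is read as $q\to q$, so $\vdash\eta_0$. For $1\le i\le n$ we have
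\[
\vdash C_n\to\Box_{1,i-1}(\mathit{Br}_i\land\delta_i)\qquad\text{and}\qquad
\vdash\eta_{i-1}\land\mathit{Br}_i\land\delta_i\to\Diamond_i\eta_i .
\]
The first follows from $\Theta_\tau$ and \eqref{eq:copy}. For the second, combine the first disjunct of $\delta_i$ with the first conjunct of $\mathit{Br}_i$, and the second with the second. Induction on $i$ now gives $\vdash C_n\to\Diamond_1\cdots\Diamond_i\eta_i$. Since $\vdash\eta_n\to(\tau(\bar p)\leftrightarrow\tau(\bar\gamma))$, the case $i=n$ and \eqref{eq:clash} yield $\vdash\neg C_n$.

\smallskip\noindent\emph{Step 4: refuting $C_0$.} Suppose $\neg C_j$ has been proved. By \eqref{eq:C} we get $\neg(C_{j-1}\land p_j)$. Repeated use of (GK) gives $\neg\gamma_j$ and then $\Box\neg\gamma_j$. By \eqref{eq:C} again we get $\neg C_{j-1}$. Thus $\vdash\neg C_0$, and $\neg C_0$ is a Boolean equivalent of $\Phi_\tau$.

Finally, every inference above instantiates a fixed scheme with bounded Boolean combinations of the formulas introduced, their subformulas and relativizations, possibly under strings of modal operators. This gives the bound on Boolean depth. \qed
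\end{proof}

\section{Extraction of classical proofs}

All formulas in this section are announcement-free unless stated otherwise. Fix a model $\mc{M}$ and a state $o$. We leave the valuation at $o$ undetermined, and let a set $T$ of Boolean formulas record what has been established about it. The set $T$ need not be closed under any inference.

\begin{defn}
The Boolean formula $\varphi^T_w$ is defined for all states $w$ by induction on $\varphi$.
\begin{enumerate}
\item $p^T_o=p$. For $w\ne o$, $p^T_w$ is $\top$ if $w\in V(p)$ and $\bot$ otherwise.
\item $(\cdot)^T_w$ commutes with $\neg$, $\land$ and $\to$.
\item $(K_a\psi)^T_w$ is $\top$ if $\psi$ passes at every $v\sim_aw$, and $\bot$ otherwise.
\end{enumerate}
Here $\psi$ \emph{passes} at $o$ if $\psi^T_o\in T$, and it passes at $v\neq o$ if the variable-free formula $\psi^T_v$ is true.
\end{defn}

The \emph{query} of an occurrence of $K_a\psi$ is the formula $\psi^T_o$. Its \emph{answer} is the truth value of $\psi^T_o\in T$. By induction on $\varphi$, the answers of the occurrences in $\varphi$ determine $\varphi^T_w$ for every $w$. As $T$ grows, queries change, so an answer can change many times.

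\begin{lem}\label{lem:changes}
Let a list of formulas contain $m$ occurrences of knowledge operators. In any chain $T_0\subseteq T_1\subseteq\cdots$, at most $m^2$ steps change the answer of some occurrence.
\end{lem}

\begin{proof}
For an occurrence $v$ of $K_a\psi$, let $m(v)$ be the number of knowledge operators in it. Let $N(v)$ count the steps that change the answer of $v$ or of an occurrence inside $v$. It suffices to show $N(v)\le m(v)^2$ and sum over the outermost occurrences.

If $\psi$ is Boolean, the query is fixed and $N(v)\le1$. Otherwise let $u_1,\dots,u_k$ be the outermost occurrences in $\psi$. Write $m_i=m(u_i)$, with $m_1$ the largest. Put $R=\sum_{i\ge2}m_i$ and $L=\sum_{i\ge2}N(u_i)$. By induction $L\le\sum_{i\ge2}m_i^2$, so $L\le m_1R$ and $L\le R^2$.

The query of $v$ arises from $\psi$ by replacing each $u_i$ with a constant. The chain splits into at most $L+1$ intervals on which the constants for $u_2,\dots,u_k$ are fixed. The constant for $u_1$ has only two possible values. Hence $v$ has at most $2(L+1)$ different queries.

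A step counted by $N(v)$ but by no $N(u_i)$ leaves the query of $v$ unchanged, and must therefore add it to the set. This happens at most once for each query. Thus
\begin{align*}
N(v)&\le N(u_1)+L+2(L+1)\\
&\le m_1^2+2m_1R+R^2+2\le(m_1+R+1)^2=m(v)^2 ,
\end{align*}
as required. \qed
\end{proof}

The bound does not depend on the model. Its simplest case already gives a lower bound on formula size.

\begin{thm}\label{thm:succ}
For each $n\geq1$ there is a single-agent $\mc{L}_\PAL$-formula of size $O(n)$ in $n$ variables such that every $\mc{L}_\EL$-formula equivalent to it on $\msf{S5}$ models has at least $\sqrt{2^n-1}$ occurrences of knowledge operators.
\end{thm}

\begin{proof}
Define $U_n$ by \eqref{eq:select}, starting from $U_0=p_1\to p_1$, and let $\pi_n=\hat K(U_n\land p_n)$. Read valuations of $p_1,\dots,p_n$ as binary numbers with leading bit $p_1$, and make all other variables false. Let $\mc{N}_k$ have the states $0,\dots,k$ and universal relations. By \eqref{eq:one}, $U_j$ holds in $\mc{N}_k$ exactly at the states sharing their first $j$ bits with $k$. So $\pi_n$ holds at state $0$ of $\mc{N}_k$ iff $k$ is odd.

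Take $W=\{o\}$, and let $T(k)$ be the set of Boolean formulas true throughout $\mc{N}_k$. By induction, each $\psi\in\mc{L}_\EL$ is equivalent in $\mc{N}_k$ to $\psi_o^{T(k)}$. If $\psi$ is equivalent to $\pi_n$, then each of the $2^n-1$ steps of $T(2^n-1)\subseteq\dots\subseteq T(0)$ changes $\psi^{T(k)}_o$, and hence changes an answer. Apply Lemma \ref{lem:changes}. \qed
\end{proof}

We now apply the lemma to all the formulas of a derivation at once.

\begin{thm}\label{thm:extract}
Let $\mc{D}$ be a $\GE$-derivation of $\varphi$ of size $s$, and let $T_0$ be a set of Boolean formulas. There are a set $T\supseteq T_0$ and an $\LK$-derivation from $T_0$ with the following properties.
\begin{enumerate}
\item It contains $\Imp\varphi^T_o$, and also $\Imp\beta$ for every $\beta\in T\setminus T_0$.
\item Its size is bounded by a polynomial in $s$ that is independent of $\mc{M}$ and $T_0$. The depth of its formulas is at most the Boolean depth of $\mc{D}$.
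\item If $W=\{o\}$ and $T_0$ is finite, then $T$ and the derivation are computable in polynomial time from $\mc{D}$ and $T_0$.
\end{enumerate}
\end{thm}

\begin{proof}
Consider first any set $T$. For a sequent $S$, a label $z$ and a state $w$, obtain the Boolean sequent $S[z,w]$ by keeping only the formulas $z:\psi$ of $S$ and replacing each by $\psi^T_w$.

We define by induction along $\mc{D}$ when a pair $(S,z)$ is \emph{certified}. This is so if $S[z,o]$ is an initial sequent of $\LK$, or follows by one $\LK$-inference from sequents of these two kinds:
\begin{itemize}
\item $S'[z,o]$, where $S'$ is a premise of $S$ and $(S',z)$ is certified;
\item $\Imp\beta$, where $\beta\in T$.
\end{itemize}
For fixed $z$, the sequents $S[z,o]$ of the certified pairs, together with the hypotheses they use, form an $\LK$-derivation from $T$ of size polynomial in $s$.

\smallskip\noindent\emph{Construction of $T$.} A \emph{defect} of $T$ is an application of $({\Imp}K_a)$ in $\mc{D}$, with premise $S'$ and active formula $y:\psi$, such that $(S',y)$ is certified and $\psi^T_o\notin T$. Since $y$ is absent from the conclusion, $S'[y,o]$ is the sequent $\Imp\psi^T_o$. So $\psi^T_o$ has a polynomial-size derivation from $T$.

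Start with $T_0$. While the current set $T$ has a defect, add the corresponding formula $\psi^T_o$ and recompute everything for the new set. Each addition changes an answer in $\mc{D}$. Indeed, if no answer inside $\psi$ changes, then the query of $K_a\psi$ stays the same and its own answer changes. By Lemma \ref{lem:changes} the process stops after at most $s^2$ additions. Concatenating the derivations of the added formulas gives a polynomial-size derivation from $T_0$. From now on $T$ is the final set, which has no defect.

\smallskip\noindent\emph{The invariant.} A map $h$ from labels to states \emph{respects} $S$ if it makes the relational atoms of the antecedent true and those of the succedent false. A label $z$ \emph{settles} $S$ under $h$ if either $h(z)=o$ and $(S,z)$ is certified, or $h(z)\ne o$ and the variable-free sequent $S[z,h(z)]$ is true. We claim that for every $S$ in $\mc{D}$ and every $h$ respecting $S$, some label settles $S$. The proof is by induction along $\mc{D}$. For all rules except $({\Imp}K_a)$, the map $h$ also respects the premises.

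\begin{itemize}
\item Let $S$ be initial. Its principal expression is not an atom, since $h$ respects $S$. So it is some $x:\psi$, and $x$ settles $S$.

\item Let $S$ come by a relational rule, or by weakening or contraction of an atom. The labelled formulas are unchanged, so a label settling the premise settles $S$.

\item Let $S$ come by a Boolean rule, cut, weakening or contraction acting on formulas with label $x$. If some $z\ne x$ settles a premise $S'$, then $z$ settles $S$, because $S[z,h(z)]$ is a weakening of $S'[z,h(z)]$. Otherwise $x$ settles every premise. Then $x$ settles $S$, because $S[x,h(x)]$ follows by the same rule of $\LK$.

\item Let $S$ come from $S'$ by $(K_a{\Imp})$, applied to $x:K_a\psi$ and $x\sim_ay$. If $(K_a\psi)^T_{h(x)}=\bot$, then $x$ settles $S$. Otherwise $\psi$ passes at $h(y)$, since $h(x)\sim_ah(y)$. Let $z$ settle $S'$. If $z\ne y$, the formulas with label $z$ are the same in $S$ and $S'$. If $z=y$, they differ by the antecedent formula $\psi^T_{h(y)}$. This formula is true if $h(y)\neq o$. If $h(y)=o$, it lies in $T$ and is removed by one cut. In all cases $z$ settles $S$.

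\item Let $S$ come from $S'$ by $({\Imp}K_a)$, with principal formula $x:K_a\psi$ and active formula $y:\psi$. If $(K_a\psi)^T_{h(x)}=\top$, then $x$ settles $S$. Otherwise $\psi$ fails to pass at some $v\sim_ah(x)$. Let $h'$ send $y$ to $v$ and agree with $h$ elsewhere. Then $h'$ respects $S'$, so some $z$ settles $S'$ under $h'$. We have $z\ne y$: for $v\ne o$ the sequent $\Imp\psi^T_v$ is false, and for $v=o$ a certified pair $(S',y)$ would be a defect. Hence $h'(z)=h(z)$, and $z$ settles $S$ by weakening.
\end{itemize}

Apply the claim to the last sequent $\Imp x:\varphi$ and the constant map with value $o$. We obtain a polynomial-size derivation from $T$ of $\Imp\varphi^T_o$ or of the empty sequent, which we then weaken. Appending it to the earlier derivation proves item 1 and the size bound. Every formula used results from a subformula in $\mc{D}$ by replacing its maximal knowledge subformulas with constants, which gives the depth bound. Under the assumptions of item 3, queries, certified pairs and defects are computable in polynomial time in each of the at most $s^2+1$ rounds. \qed
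\end{proof}

\begin{exam}
Take $W=\{o\}$, $T_0=\emptyset$ and the cut-free derivation of $p\to K\neg K\neg p$. Its only application of $({\Imp}K_a)$ has the premise $x\sim_ay,\,x:p\Imp y:\neg K\neg p$. The part with label $y$ becomes $\Imp\neg\bot$ and is certified, so this is a defect. Adding $\neg\bot$ removes it and changes the translation of the conclusion from $p\to\bot$ to $p\to\top$.
\end{exam}

\begin{cor}\label{cor:dp}
Let $A_1,\dots,A_k$ be Boolean. From an $\HE$-proof or a $\GE$-derivation of $KA_1\lor\dots\lor KA_k$ one can compute in polynomial time an index $i$ and a Frege proof of $A_i$.
\end{cor}

\begin{proof}
Use Lemma \ref{lem:sim} and Theorem \ref{thm:extract} with $W=\{o\}$ and $T_0=\emptyset$. The conclusion becomes a derivable disjunction of constants. One of them is $\top$, so some $A_i$ lies in $T$. \qed
\end{proof}

\section{Speed-up}

We first show that, without announcements, $\Phi_\tau$ is as hard to prove as $\tau$.

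\begin{thm}\label{thm:lower}
If $\tau$ is a tautology and $\Phi_\tau$ has a $\GE$-derivation of size $s$ and Boolean depth $k$, then $\tau$ has an $\LK$-derivation of size $s^{O(1)}$ with formulas of depth at most $k$.
\end{thm}

\begin{proof}
Let $W$ consist of the binary words of length at most $n$, and let $o$ be the empty word. For each word $w$ of length $i-1<n$, make $\{w,w0,w1\}$ an $a_i$-class. For each agent these sets are disjoint, and all remaining classes are singletons. At $w\ne o$, let $q$ be false, let $\ell_i$ be true iff $w$ has length $i$, and let $p_i$ be true iff $w$ has an $i$th letter equal to $1$. Let $T_0$ consist of all Boolean formulas $\lambda_1\to\beta$, and take $T$ from Theorem \ref{thm:extract}.

Let $w$ have length $i-1<n$. Every formula $\lambda_i\to\psi$ passes at $w$. For $w\ne o$ this is because $\ell_i$ is false, and for $w=o$ it is because $T\supseteq T_0$. Therefore
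\[
(\Box_i\psi)^T_w=\top\quad\text{iff}\quad\psi^T_{w0}\text{ and }\psi^T_{w1}\text{ are both true.}
\]
It follows that $(\mathit{Br}_i)^T_w$ is true for every such $w$. Also $\tau^T_u$ is true at every word $u$ of length $n$, as $\tau$ is a tautology. So $\Theta'=(\Theta_\tau)^T_o$ is a true variable-free formula.

Theorem \ref{thm:extract} provides a polynomial-size derivation of $\Imp q\to(\Theta'\to\tau)$ from $T_0$. Substitute $\top$ for $q$ in it. This leaves $\tau$ unchanged. Each hypothesis takes the form $\Imp(\ell_1\land\neg\top)\to\beta$, which has a cut-free derivation of constant length. The true variable-free formula $\Theta'$ has a cut-free derivation of polynomial size. From these we obtain $\Imp\tau$ by $({\to}{\Imp})$ and cut. \qed
\end{proof}

The model in this proof has exponential size. It only serves to choose the constants in the extracted derivation.

\begin{defn}
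Announcements are \emph{dispensable} if there is a polynomial $f$ such that every $\mc{L}_\EL$-formula with an $\HP$-proof of size $s$ has a $\GE$-derivation of size at most $f(s)$.
\end{defn}

Suppose announcements are not dispensable. By Lemma \ref{lem:sim}, $\HP$ then has a superpolynomial speed-up over $\HE$ on $\mc{L}_\EL$-formulas. So has $\GP$ over $\GE$, even if only the $\GP$-derivations are required to be trees.

\begin{thm}\label{thm:main}
Assume that announcements are dispensable.
\begin{enumerate}
\item For any nonempty $\msf{Ag}$, Frege has feasible interpolation, and Blum integers can be factored by polynomial-size circuits.
\item If $|\msf{Ag}|\ge2$, then Frege is polynomially bounded, $\NP=\coNP$, and $\NP\subseteq\Ppoly$.
\end{enumerate}
\end{thm}

\begin{proof}
(1) Let $A(\bar g,\bar p)\lor B(\bar g,\bar r)$ have a Frege proof of size $s$. By Proposition \ref{prop:one} and the assumption, $\Psi_{A,B}$ has a $\GE$-derivation $\mc{D}$ of size $s^{O(1)}$. Given truth values $\bar e$, let $T_0$ be the set of literals over $\bar g$ that are true under $\bar e$. Apply Theorem \ref{thm:extract} with $W=\{o\}$.

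All members of $T$ are consequences of $T_0$, so $g_i\in T$ iff $e_i$ is true. Hence $(Kg_i)^T_o$ is the constant $e_i$. The formula $(\Psi_{A,B})^T_o$ is a disjunction of two constants, and it is true because it follows from the satisfiable set $T_0$. Thus $A(\bar e,\bar p)$ or $B(\bar e,\bar r)$ lies in $T$. Such a formula follows from $T_0$ and shares no variable with it, so it is a tautology. We have found it in polynomial time from $\mc{D}$ and $\bar e$. Fixing $\mc{D}$ gives the required circuit. The rest is Theorem \ref{thm:bpr}.

(2) Let $\tau$ be a tautology. By Theorem \ref{thm:upper} and the assumption, $\Phi_\tau$ has a polynomial-size $\GE$-derivation. By Theorem \ref{thm:lower}, $\tau$ has a polynomial-size Frege proof. So Frege is polynomially bounded and $\NP=\coNP$.

Now let $L\in\NP$. Both $L$ and its complement are in $\coNP$. For each input length there are thus polynomial-size formulas $A,B$ such that $A(\bar e,\bar p)$ is a tautology iff $\bar e\in L$, and $B(\bar e,\bar r)$ is a tautology iff $\bar e\notin L$. Then $A\lor B$ is a tautology and has a polynomial-size proof. The circuit given by (1) decides $L$ on this length. \qed
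\end{proof}

For bounded Boolean depth the necessary classical lower bound is known, so no hypothesis is needed.

\begin{thm}\label{thm:depth}
Let $|\msf{Ag}|\ge2$. The $\mc{L}_\EL$-formulas $\Phi_{\mathit{PHP}_m}$ have $\HP$-proofs and tree derivations in $\GP$ of size $m^{O(1)}$ and constant Boolean depth. For every $k$ there is $\varepsilon>0$ such that, for large $m$, their $\HE$-proofs and $\GE$-derivations of Boolean depth at most $k$ have size at least $2^{m^\varepsilon}$.
\end{thm}

\begin{proof}
The upper bound follows from Theorem \ref{thm:upper} and Lemma \ref{lem:sim}. The lower bound follows from Lemma \ref{lem:sim} and Theorems \ref{thm:lower} and \ref{thm:php}, after decreasing $\varepsilon$. \qed
\end{proof}

The \emph{extended Frege system} for $\EL$ adds to $\HE$ the axioms $u\leftrightarrow\psi$, where the variable $u$ occurs neither in $\psi$, nor in earlier lines, nor in the conclusion \cite{J09}.

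\begin{cor}\label{cor:ef}
If $\HE$ simulates the extended Frege system for $\EL$ with polynomial increase in size, then statements 1 and 2 of Theorem \ref{thm:main} hold.
\end{cor}

\begin{proof}
The proofs of Proposition \ref{prop:one} and Theorem \ref{thm:upper} use each $U_j=\langle U_{j-1}\rangle\alpha$ only through its equivalence with $U_{j-1}\land\alpha^{U_{j-1}}$. Replace $U_1,\dots,U_n$ by new variables and take these equivalences as extension axioms. This gives polynomial-size extended Frege proofs of $\Psi_{A,B}$ and $\Phi_\tau$, and hence polynomial-size $\GE$-derivations. The proof of Theorem \ref{thm:main} used nothing else. \qed
\end{proof}

We close with a partial converse of Theorem \ref{thm:main}.\footnote{The proof uses type elimination in the style of Pratt \cite{Pratt}. Beyersdorff and Pich \cite{BP} proved a statement of the same form for quantified Boolean formulas.}

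\begin{thm}\label{thm:converse}
Suppose Frege is polynomially bounded and every language in $\msf{PSPACE}$ has Boolean formulas of polynomial size. Then every valid $\mc{L}_\EL$-formula has an $\HE$-proof of polynomial size. In particular, announcements are dispensable.
\end{thm}

\begin{proof}
Let $\varphi$ be valid, with set of subformulas $\Sigma$ and modal depth $d$. A \emph{type} is a subset of $\Sigma$ that respects the Boolean connectives and contains $\psi$ whenever it contains $K_a\psi$. Write $t\approx_at'$ if $t$ and $t'$ contain the same formulas beginning with $K_a$. Let $X_0$ be the set of types. Let $X_{k+1}$ consist of those $t\in X_k$ such that each $K_a\psi\in\Sigma\setminus t$ has a \emph{witness}, meaning a type $t'\in X_k$ with $t'\approx_at$ and $\psi\notin t'$.

Every $t\in X_d$ contains $\varphi$. To see this, build a tree with root of type $t$, whose nodes at depth $k$ have types in $X_{d-k}$. A node of depth less than $d$ that is not itself an $a$-child receives a witness as an $a$-child for each $K_a\psi\in\Sigma$ missing from its type. Such a node and its $a$-children form an $a$-class, and all other classes are singletons. We check by induction on formulas that, at a node of depth $k$, a member of $\Sigma$ of modal depth at most $d-k$ is true iff it belongs to the type. For $K_a\psi$ we have $k<d$. The $a$-class of the node consists of nodes of depth at most $k+1$ with $\approx_a$-equivalent types. Either all these types contain $K_a\psi$, and hence $\psi$, or one of them is a witness omitting $\psi$. This proves the step, and validity gives $\varphi\in t$.

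Describe subsets of $\Sigma$ by variables $z_\psi$ for $\psi\in\Sigma$. For $k\le d$, membership in $X_k$ and the existence of a witness in $X_k$ are decidable in polynomial space by recursion on $k$. So $X_k$ is defined by a polynomial-size formula $e_k$. Likewise, the existence of a witness for $K_a\psi$ in $X_k$ is defined by a polynomial-size formula $f_{k,a,\psi}$ in the variables $z_{K_a\chi}$ alone. The tautologies
\[
e_k\to(\neg f_{k,a,\psi}\to z_\psi),\qquad
e_k\land\!\!\bigwedge_{K_a\psi\in\Sigma}\!\!(\neg f_{k,a,\psi}\to z_{K_a\psi})\to e_{k+1},\qquad
e_d\to z_\varphi
\]
have polynomial-size Frege proofs.

Let $^*$ substitute $\psi$ for $z_\psi$. Taking $e_0$ to be the conjunction of the conditions on a type, we prove $e_0^*$ from (T). Given $e_k^*$, the first tautology yields $\neg f^*_{k,a,\psi}\to\psi$. Rule \eqref{eq:rule} turns this into $\neg f^*_{k,a,\psi}\to K_a\psi$, and the second tautology yields $e^*_{k+1}$. The third leads from $e_d^*$ to $\varphi$. \qed
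\end{proof}

\section{Conclusion, comparison and future research}

We have shown that announcements, which do not lower the height of derivations \cite{WDC}, reduce their size superpolynomially if cut is allowed, there are two agents and $\NP\ne\coNP$. More precisely, $\Phi_\tau$ always has a short proof in $\PAL$, while a proof in $\EL$ for a tautology $\tau$ yields a Frege proof of $\tau$ that is at most polynomially larger.

The closest results on formula size are those of Lutz \cite{Lutz}, French et al.\ \cite{French} and van Ditmarsch et al.\ \cite{DFHI}. The result of \cite{French} covers $\msf{S5}$ with at least four agents. That of \cite{DFHI} uses one modality and one variable, but not $\msf{S5}$ models. Theorem \ref{thm:succ} covers $\msf{S5}$ with any number of agents. Its growing number of variables is unavoidable, since single-agent $\msf{S5}$ has only finitely many inequivalent formulas over a finite set of variables.

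The closest results on proof size are those of Hrube\v{s} \cite{H07,H09} and Je\v{r}\'abek \cite{J09,J23}. Hrube\v{s} obtained unconditional exponential lower bounds on the number of lines for logics such as $\msf{K}$ and $\msf{S4}$. Je\v{r}\'abek separated extended Frege from substitution Frege for transitive logics of unbounded branching and, assuming $\msf{PSPACE}\ne\NP$, for basic logics of bounded branching. He also showed that these two systems are equivalent for single-agent $\msf{S5}$. Bounds on the number of lines cannot answer our question, because announcements change that number by at most a constant factor. Corollary \ref{cor:ef} concerns the gap one level lower, between Frege and extended Frege. We know of no earlier separation of these systems for $\msf{S5}$ under a standard complexity hypothesis.

Closing a set of formulas under the inferences of a given proof is an idea from work on the feasible disjunction property by Buss and Mints \cite{BM}, Buss and Pudl\'ak \cite{BPu}, Ferrari et al.\ \cite{FFF} and Hrube\v{s} \cite{H07}. In $\msf{S5}$, negative introspection makes this process non-monotone, and Lemma \ref{lem:changes} is what bounds its length. That lemma is akin to Gottlob's theorem that a tree of $\NP$ queries can be evaluated with logarithmically many queries \cite{Gottlob}, and to Morizumi's bound on negations in Boolean formulas \cite{Morizumi}. Berkholz et al.\ \cite{BKS} exploit the tree shape of single-agent $\msf{S5}$ formulas in another way, by balancing them. Our lemma needs no balancing and applies to several agents over an arbitrary model, as Theorem \ref{thm:lower} requires.

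Two questions remain. The first is to close the gap between $\NP\subseteq\Ppoly$ in Theorem \ref{thm:main} and the hypothesis on $\msf{PSPACE}$ in Theorem \ref{thm:converse}. The second is whether action models, with their own reduction axioms, give a further speed-up over public announcements.

\begin{thebibliography}{99}

\bibitem{BKS} Berkholz, C., Kuske, D., Schwarz, C.: Boolean basis, formula size, and number of modal operators. arXiv:2408.11651 (2024)

\bibitem{BP} Beyersdorff, O., Pich, J.: Understanding Gentzen and Frege systems for QBF. In: Proc.\ LICS (2016)

\bibitem{BPR} Bonet, M.L., Pitassi, T., Raz, R.: On interpolation and automatization for Frege systems. SIAM J. Comput. 29(6), 1939--1967 (2000)

\bibitem{BM} Buss, S., Mints, G.: The complexity of the disjunction and existential properties in intuitionistic logic. Ann. Pure Appl. Logic 99 (1999)

\bibitem{BPu} Buss, S., Pudl\'ak, P.: On the computational content of intuitionistic propositional proofs. Ann. Pure Appl. Logic 109 (2001)

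\bibitem{CR} Cook, S., Reckhow, R.: The relative efficiency of propositional proof systems. J. Symb. Logic 44(1), 36--50 (1979)

\bibitem{DFHI} van Ditmarsch, H., Fan, J., van der Hoek, W., Iliev, P.: Some exponential lower bounds on formula-size in modal logic. In: Advances in Modal Logic 10 (2014)

\bibitem{FFF} Ferrari, M., Fiorentini, C., Fiorino, G.: On the complexity of the disjunction property in intuitionistic and modal logics. ACM Trans. Comput. Logic 6(3) (2005)

\bibitem{French} French, T., van der Hoek, W., Iliev, P., Kooi, B.: Succinctness of epistemic languages. In: Proc.\ IJCAI (2011)

\bibitem{Gottlob} Gottlob, G.: NP trees and Carnap's modal logic. J. ACM 42(2), 421--457 (1995)

\bibitem{H07} Hrube\v{s}, P.: Lower bounds for modal logics. J. Symb. Logic 72(3), 941--958 (2007)

\bibitem{H09} Hrube\v{s}, P.: On lengths of proofs in non-classical logics. Ann. Pure Appl. Logic 157 (2009)

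\bibitem{J09} Je\v{r}\'abek, E.: Substitution Frege and extended Frege proof systems in non-classical logics. Ann. Pure Appl. Logic 159 (2009)

\bibitem{J23} Je\v{r}\'abek, E.: On the proof complexity of logics of bounded branching. Ann. Pure Appl. Logic 174 (2023). arXiv:2004.11282

\bibitem{KPW} Kraj\'{\i}\v{c}ek, J., Pudl\'ak, P., Woods, A.: An exponential lower bound to the size of bounded depth Frege proofs of the pigeonhole principle. Random Struct. Algorithms 7(1), 15--39 (1995)

\bibitem{Ladner} Ladner, R.: The computational complexity of provability in systems of modal propositional logic. SIAM J. Comput. 6(3), 467--480 (1977)

\bibitem{Lutz} Lutz, C.: Complexity and succinctness of public announcement logic. In: Proc.\ AAMAS (2006)

\bibitem{Morizumi} Morizumi, H.: Limiting negations in formulas. In: Proc.\ ICALP (2009)

\bibitem{PBI} Pitassi, T., Beame, P., Impagliazzo, R.: Exponential lower bounds for the pigeonhole principle. Comput. Complexity 3, 97--140 (1993)

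\bibitem{Plaza} Plaza, J.: Logics of public communications. In: Proc.\ 4th ISMIS (1989)

\bibitem{Pratt} Pratt, V.: Models of program logics. In: Proc.\ FOCS (1979)

\bibitem{WDC} Wu, H., van Ditmarsch, H., Chen, J.: A labelled sequent calculus for public announcement logic. arXiv preprint (2022)

\end{thebibliography}

\end{document}
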